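# The Score Sets a Floor for Distributional Autoencoders, and PCA Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributional Principal Autoencoder (DPA) chooses an encoder along whose level sets the data vary as little as possible. We determine how small this variability can be for a Lipschitz encoder and an unrestricted decoder. First, for every density whose score satisfies a one-sided Lipschitz condition, we prove a lower bound, with the best constant, on the variability weighted by level-set mass. A $C^1$ encoder attains it only if it is a linear projection that discards Gaussian noise. Thus PCA minimizes the weighted loss among nonlinear encoders, at every energy-score exponent, for all Gaussian data and for every $k$-dimensional signal in isotropic Gaussian noise. Second, for the same data we find the exact asymptotics of the DPA loss itself: at encoder capacity $\kappa$, its infimum is $(2+o(1))/\kappa$ times the weighted loss of PCA. Near-optimal encoders are nonlinear, but in the nondegenerate case their errors concentrate on the flat level sets of PCA. These level sets do not depend on the law of the signal, so they cannot determine its score.

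## 1 Introduction

Shen and Meinshausen [2] introduced DPA as a nonlinear counterpart of principal component analysis. Its decoder samples from the law of the data given the code, and its encoder minimizes the spread of that law. For Gaussian data, linear encoders and squared distance, they showed that the solution is PCA. Leban [1] studied optimal encoders in the much larger class of $C^1$ Lipschitz maps, and stated an identity that recovers the normal components of the data score from their level sets. That analysis assumes an optimal encoder, and does not say how small the loss can be or which encoders come close.

We answer both questions exactly for a nonparametric family of distributions, and prove lower bounds for a much larger one. With the level-set mass of [1] as a weight, the loss has a sharp floor whose only $C^1$ extremizers are linear. Without the weight, nonlinear encoders can drive the loss to zero, and we identify the leading constant and the limiting geometry. The results hold in every ambient dimension $p$, for every latent dimension $k<p$ and every exponent $\beta\in(0,2]$. They also show that the score identity of [1] does not follow from first-order optimality.

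Section 2 states the sharp inequality, and Section 3 treats the unweighted loss. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 describes what remains open. All proofs are in the appendix.

## 2 Linear projections minimize the weighted loss

### 2.1 Background and preliminaries

Let $X$ have density $P$ on $\mathbb R^p$. Fix $1\le k<p$ and $\beta\in(0,2]$.

**Definition 1 (DPA loss [2]).** For an encoder $e:\mathbb R^p\to\mathbb R^k$, let $Y,Y'$ be independent draws from the law of $X$ given $e(X)$. Set
$$R(e)=\mathbb E\|Y-Y'\|^\beta .$$

Because the energy score is proper [3], $R(e)/2$ is the least energy loss that any stochastic decoder can achieve. For $\beta=2$ it is also the least mean squared reconstruction error. Lower bounds on $R$ therefore apply to every decoder.

Shrinking the code does not change $R$, so a bound on $\operatorname{Lip}(e)$ alone imposes no restriction. We fix the scale through the density of the code.

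**Definition 2 (capacity and weighted loss).** An encoder is *admissible* if it is Lipschitz and $e(X)$ has a bounded density $q_e$. Write $Z(X)=q_e(e(X))$, which is the level-set mass of [1]. The *capacity* and the *weighted loss* of $e$ are
$$\kappa(e)=\operatorname{Lip}(e)^k\,\|q_e\|_\infty,\qquad W(e)=\operatorname{Lip}(e)^k\,\mathbb E\big[Z(X)\,\|Y-Y'\|^\beta\big].$$

Both are unchanged by rescaling the code. They satisfy
$$W(e)\le\kappa(e)R(e),\tag{1}$$
with equality when the code is uniformly distributed on some set. If the code is uniform on the unit cube, then $\kappa(e)=\operatorname{Lip}(e)^k$. For $\beta=2$ we have $W(e)=2\operatorname{Lip}(e)^k\,\mathbb E V(X)$, where $V$ is the unnormalized level-set variance of [1].

### 2.2 Results

Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p>0$.

**Assumption 1 (one-sided Lipschitz score).** The density $P$ is positive, and $U(x)=\log P(x)+\frac12x^\top\Sigma^{-1}x$ is convex.

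For smooth $P$, this says that the score $s=\nabla\log P$ satisfies $Ds\succeq-\Sigma^{-1}$. It holds, for some $\Sigma$, for every Boltzmann distribution whose potential has Hessian bounded above. It also holds for $X=S+N(0,\Sigma)$ with an arbitrary independent signal $S$, since $U$ is then a log-Laplace transform.

**Definition 3 (splitting).** We say that $P$ *splits* if, in some orthonormal eigenbasis of $\Sigma$ with the order above, $X_{k+1:p}$ is Gaussian with covariance $\operatorname{diag}(\lambda_{k+1},\dots,\lambda_p)$ and is independent of $X_{1:k}$. We then write $e_0(x)=x_{1:k}$.

The Gaussian $N(0,\Sigma)$ splits. So does $S+N(0,\lambda I)$ whenever $S$ lies in a $k$-dimensional affine subspace. In both cases $e_0$ is the PCA projection, provided the covariance is finite.

With $\zeta_i$ independent standard normal variables, put
$$C_*=\Big(\int P^2\Big)\Big(\prod_{i>k}\sqrt{4\pi\lambda_i}\Big)\;\mathbb E\Big(2\sum_{i>k}\lambda_i\zeta_i^2\Big)^{\beta/2}.$$

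**Theorem 1 (sharp floor).** *Under Assumption 1, every admissible encoder satisfies*
$$\boxed{\,W(e)\ge C_*\,}$$
*For a $C^1$ encoder, equality holds if and only if $P$ splits and $e$ is the corresponding projection $e_0$, followed by a similarity of $\mathbb R^k$.*

The proof (Appendix A.2) considers pairs of inputs with a common midpoint $m$. The map $u\mapsto e(m+u/2)-e(m-u/2)$ is odd, so it vanishes somewhere on every centrally symmetric $k$-sphere. Each zero is a pair of distinct inputs with the same code. We construct a random sphere whose zeros account for the weight $\|u\|^\beta$ with no loss in the constant.

For Gaussian data, the theorem shows that one ordered system of coordinates minimizes $W$ at all latent dimensions simultaneously.

We next compare the minimizer with the score identity. Let $c(X)=\mathbb E[X\mid e(X)]$. For $\beta=2$, it is stated in [1, Section 2] that on the level sets of an optimal encoder
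$$\frac{2\,(y-c(X))}{V(X)/Z(X)-\|y-c(X)\|^2}\,De(y)^\top=s(y)\,De(y)^\top.\tag{2}$$

**Corollary 2 (the level sets need not determine the score).** *Let $\beta=2$, and let $P$ be a $C^1$ density that satisfies Assumption 1 and splits. Then $e_0$ minimizes $W$, and the first variation of $R$ at $e_0$ vanishes in every square-integrable direction in which it exists. Nevertheless, (2) fails for $e_0$ with positive probability.*

The derivation of (2) uses only the vanishing of the first variation, so the corollary is a counterexample to that derivation. Nor can another formula recover the score from these level sets. The same $e_0$ is optimal for every law of the signal in a given subspace, while the normal components of the score determine that law.

## 3 At high capacity, the optimal loss is twice the floor

### 3.1 Background and preliminaries

We return to the loss that DPA actually minimizes. Define
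$$R^*(\kappa)=\inf\{R(e): e\text{ admissible},\ \kappa(e)\le\kappa\}.$$
Theorem 1 and (1) give $R^*(\kappa)\ge C_*/\kappa$ for every $\kappa$. To attain this bound, an encoder would need equality in both. A linear projection cannot have a uniform code, so some further cost is to be expected.

### 3.2 Results

**Theorem 3 (exact asymptotics).** *Under Assumption 1, $\liminf_{\kappa\to\infty}\kappa R^*(\kappa)\ge2C_*$. If $P$ also splits, then*
$$\boxed{\,\lim_{\kappa\to\infty}\kappa\,R^*(\kappa)=2C_*\,}$$
*and the limit is the same for smooth encoders whose Jacobian has full rank everywhere.*

The encoders in the upper bound write an approximation of the discarded coordinates into the low-order digits of one latent coordinate. A fraction $\vartheta$ of the data, of order $1/\kappa$, lies in transition regions where this label is unreliable. Two draws with the same code are far apart when either lies in such a region, which has probability about $2\vartheta$.

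The lower bound shows that no other design improves on the factor $2$. Equality in Theorem 1 needs the Jacobians at two colliding inputs to agree. A small loss instead forces the product of their determinants to average to zero, and this doubles the collision rate. Both proofs are in Appendix A.3.

In particular, for split data the infimum of $R$ over the class used in [1] is zero. A $C^1$ encoder that has full rank somewhere has positive loss (see A.2.5). Hence no such encoder is optimal in that class. Near-optimal encoders at a given capacity do exist, and their geometry is determined.

**Theorem 4 (near-optimal encoders err along the level sets of PCA).** *Let $P$ satisfy Assumption 1 and split. Suppose that $\lambda_k>\lambda_{k+1}$, or that $U$ is strictly convex in $x_{1:k}$. Let $\kappa(e_n)\le\kappa_n\to\infty$ and $\kappa_nR(e_n)\to2C_*$. Then, for every bounded continuous $f$,*
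$$\kappa_n\,\mathbb E_{e_n}\big[f(Y,Y')\|Y-Y'\|^\beta\big]\longrightarrow2\,\mathbb E_{e_0}\big[Z(X)f(Y,Y')\|Y-Y'\|^\beta\big].$$

Here the subscript indicates the encoder that defines $Y,Y'$ and $Z$. For any $\eta>0$, the pairs with $\|Y_{1:k}-Y'_{1:k}\|>\eta$ therefore contribute a vanishing share of the loss. In the signal-plus-noise model, strict convexity holds whenever $S$ is not confined to a smaller affine subspace.

## 4 Examples

Take $k=1$ and $\beta=2$.

**Standard normal in the plane.** Here $C_*=1/\sqrt\pi$, so the least mean squared error at capacity $\kappa$ is asymptotic to $1/(\sqrt\pi\,\kappa)$. The network trained in [1] learns approximately polar coordinates. The radius has $W=3\sqrt\pi/4$, which is $3\pi/4$ times the floor. The exact angle is not Lipschitz.

**Two-component mixture.** Let $P$ be the equal mixture of Gaussians with covariance $I_p$ and means $(\pm a,0,\dots,0)$, where $a>0$. Then
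$$C_*=\frac{(p-1)(1+e^{-a^2})}{2\sqrt\pi}.$$
The $C^1$ minimizers of $W$ have the level sets $\{x_1=\text{const}\}$ for every $a$. On them the left side of (2) is zero, while the normal score is $a\tanh(ax_1)-x_1$.

## 5 Related work

The optimality of PCA among linear autoencoders is classical [4], and [2, Proposition 2] proves the DPA version for Gaussian data, linear encoders and $\beta=2$. Theorem 1 relaxes all three restrictions, for the weighted loss. Some normalization is needed: principal curves [13] are critical points of the squared error, but in the plane they are saddles [14]. Two recent results concern other restricted classes. Gao, Ji and Liu [15] prove approximate optimality of the PCA basis when coordinates are selected adaptively. Medina and Lam [16] give sharp bounds when encoder and decoder share one map.

Kvalheim and Sontag [5] show that, without a bound on Lipschitz constants, topology does not prevent small average error. Lui, Ding, Huang and McCann [6] apply waist inequalities to Lipschitz dimension reduction. Their general bounds concern the worst level set, and their average-case bounds need a scalar code or a special architecture. The Gaussian waist theorems of Gromov [8] and of Akopyan and Karasev [9] likewise produce one large level set, while most level sets of a continuous map can be small [7]. Theorem 1 is a sharp inequality for an average over all level sets.

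The closest source of our method is Akopyan, Hubard and Karasev [10, Section 2]. They bound the zero set of an odd map by combining the Borsuk–Ulam theorem, Crofton's formula and measure transport, the last as in Klartag [11]. We apply this to differences of codes, and add the decomposition in Lemma 7 and the cancellation argument in Proposition 11. The latter uses the divergence structure of Jacobians, familiar from nonlinear elasticity [17]. The monotonicity in Lemma 7 is an instance of the known ordering of gamma laws [18]. The upper-bound construction adapts the dither modulation of Chen and Wornell [12].

## 6 Discussion

A one-sided bound on the derivative of the score limits how well any encoder can do. For a signal in a subspace with Gaussian noise, we have determined the minimum of the weighted loss, its $C^1$ minimizers, the leading term of the DPA loss, and the limiting law of the errors. The density affects the value of the optimum, but the optimal level sets depend only on the subspace.

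For densities that do not split, such as noisy curved manifolds, we prove only lower bounds, and the limit of $\kappa R^*(\kappa)$ remains open. We also do not determine $R^*(\kappa)$ at finite capacity. All statements concern population losses. The near-optimal encoders we construct oscillate rapidly, and we make no claim that training finds them.

## A Theoretical appendix

### A.1 Notation summary

| Symbol | Meaning |
|---|---|
| $d$, $\mathcal E$ | $p-k$, and the subspace $\{u:u_{1:k}=0\}$ |
| $m,u$ | $(x+x')/2$ and $x-x'$, so that $dx\,dx'=dm\,du$ |
| $\Omega$ | the set of pairs with $u\ne0$ |
| $G$ | $e(x)-e(x')$, which is odd in $u$ |
| $g(u)$ | $\exp(-u^\top\Sigma^{-1}u/4)$ |
| $h$ | $\lVert u\rVert^\beta P(x)P(x')$ |
| $\varphi_\varepsilon$ | a standard even mollifier on $\mathbb R^k$, supported in the $\varepsilon$-ball |
| $\lVert M\rVert_{(d)}$ | the product of the $d$ largest singular values of $M$ |
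| $\xi^u$ | the restriction of a $k$-covector $\xi$ to the $u$-directions |

A $k$-covector is *simple* if it is a wedge product of $k$ linear forms. Its norm is then its largest value on an orthonormal $k$-frame. *Vague* convergence is convergence against compactly supported continuous functions. The letter $c$ denotes positive constants that may change from line to line.

### A.2 Proofs of Section 2

Rescale so that $\operatorname{Lip}(e)=1$. The inequality $U(x)+U(x')\ge2U(m)$ reads
$$P(x)P(x')\ge P(m)^2g(u).\tag{3}$$
Taking square roots, integrating in $u$ and applying Cauchy–Schwarz shows that $P$ is bounded. It is also locally Lipschitz, because $U$ is convex. In this notation,
$$C_*=\|P\|_2^2\int_{\mathcal E}\|u\|^\beta g(u)\,du.$$

#### A.2.1 Collisions

Define a measure $\nu_e$ on pairs by
$$\int f(x,x')P(x)P(x')\,d\nu_e=\mathbb E[Z(X)f(Y,Y')].$$
Then $W(e)=\int h\,d\nu_e$.

**Lemma 5.** *For every bounded measurable $a$, the measures $a(x)\varphi_\varepsilon(G)\,dx\,dx'$ converge vaguely to $a(x)\nu_e$ as $\varepsilon\to0$.*

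*Proof.* For bounded $f$, the image of $fP$ under $e$ has density $q_f(z)=q_e(z)\mathbb E[f(X)\mid e(X)=z]$, which lies in $L^1\cap L^\infty$. For an independent copy $X'$ of $X$,
$$\mathbb E\big[f(X)f'(X')\varphi_\varepsilon(e(X)-e(X'))\big]=\int q_f\,(\varphi_\varepsilon*q_{f'})\longrightarrow\int q_fq_{f'}=\mathbb E[Z(X)f(Y)f'(Y')].$$
The measures on pairs defined by the two ends have mass at most $\|q_e\|_\infty$. Every compactly supported continuous function of $(x,x')$ is a uniform limit of sums of products. Absorb $a$ into $f$, and divide by the positive continuous function $P(x)P(x')$. ∎

In particular, if $e(x)=Bx+b$ with $BB^\top=I$, then $\nu_e$ is the Lebesgue measure $dm\,du$ on $\mathbb R^p\times\ker B$.

#### A.2.2 Random hemispheres

A *test map* is an odd homeomorphism $F$ of $\mathbb R^p$ that restricts to a smooth diffeomorphism of $\mathbb R^p\setminus\mathcal N$, for some subspace $\mathcal N$ of codimension at least $k+1$. A *test weight* is a continuous function $w$ such that, for some test map,
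$$w(u)\ge(2\pi)^{-d/2}\,\|DF(u)\|_{(d)}\,e^{-\|F(u)\|^2/2}\qquad(u\notin\mathcal N).\tag{4}$$

Fix a unit $k$-sphere $S^k\subset\mathbb R^p$ centered at the origin, and a closed hemisphere $S^k_+$. Let $r$ have the $\chi_d$ distribution, and let $O$ be an independent uniformly random rotation. Put $H=F^{-1}(rOS^k_+)$. Almost surely $OS^k$ misses $\mathcal N$.

**Lemma 6 (Crofton inequality).** *If $w$ satisfies (4), every measurable field $\alpha$ of simple $k$-covectors on $\mathbb R^p$ satisfies*
$$\mathbb E\int_H\big|\alpha|_H\big|\le\int|\alpha|\,w\,du.$$

*Proof.* First let $F$ be the identity. A uniform point $v$ of $H$ has density
$$(2\pi)^{-d/2}\,\frac{|S^{d-1}|}{|S^{p-1}|}\,\|v\|^{-k}e^{-\|v\|^2/2}.$$
The area of $H$ is $\frac12|S^k|\,\|v\|^k$. Given $v$, the tangent plane of $H$ is uniform among the $k$-planes in $v^\perp$. A simple unit $k$-covector on $\mathbb R^{p-1}$ has mean absolute value $2|S^{p-1}|/(|S^k||S^{d-1}|)$ on such a plane [19, 3.2.13]. Restriction to $v^\perp$ preserves simplicity and does not increase the norm. Multiplying the three factors gives the weight $(2\pi)^{-d/2}e^{-\|v\|^2/2}$.

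In general, apply this to $(F^{-1})^*\alpha$. Its norm is at most $|\alpha|$ divided by the product of the $k$ smallest singular values of $DF$. The change of variables $v=F(u)$ contributes $|\det DF|$, which leaves $\|DF\|_{(d)}$. ∎

#### A.2.3 Decomposing the weight

Put $Q_t(u)=\sum_i\min(1,t/\lambda_i)u_i^2$ and $Q=Q_{\lambda_{k+1}}$. Then $Q(u)\le\|u\|^2$, with equality on $\mathcal E$.

**Lemma 7.** *There is a probability measure $\mu$ on a family of test weights such that*
$$\|P\|_2^2\,Q(u)^{\beta/2}g(u)=C_*\int w(u)\,d\mu(w).$$

*Proof.* **Step 1: a radial map.** For an integer $\ell\ge1$, let $\rho$ be the increasing map that carries the law $\chi_{\ell+2}$ to $\chi_\ell$. Comparing densities gives
$$\Big(\frac{\rho(r)}r\Big)^{\ell-1}\rho'(r)\,e^{-\rho(r)^2/2}=\frac{r^2}{\ell}\,e^{-r^2/2}.\tag{5}$$
Stochastic ordering gives $\rho(r)\le r$. We claim that $\rho(r)/r$ is nondecreasing.

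For $0<b<1$, the function $\Delta(r)=\Pr(\chi_{\ell+2}\le r)-\Pr(\chi_\ell\le br)$ has the sign of $\rho(r)-br$. Its derivative has the sign of $r^2e^{-(1-b^2)r^2/2}-\ell b^\ell$, which is unimodal and negative at both ends. Since $\Delta(0)=\Delta(\infty)=0$, the derivative has signs $-,+,-$, and $\Delta$ is first negative and then positive. Thus $\{r:\rho(r)/r>b\}$ is an upper half-line for every $b\in(0,1)$. The claim follows, and with it
$$\rho(r)/r\le\min\{1,\rho'(r)\}.\tag{6}$$

**Step 2: a family of test weights.** Let $0<\tau_1\le\dots\le\tau_p$, let $k<j\le p$, and put $\ell=j-k$. Write $v_i=\tau_iu_i$ and $r=\|v_{1:j}\|$. Then
$$F(u)=\big(\rho(r)v_{1:j}/r,\ v_{j+1:p}\big)$$
is a test map with $\mathcal N=\{r=0\}$.

As a function of $v$, its singular values are $\rho/r$ with multiplicity $j-1\ge k$, then $\rho'$, and then $1$ with multiplicity $p-j$. By (6), the $k$ smallest all equal $\rho/r$. The other $d$ therefore have product $(\rho/r)^{\ell-1}\rho'$. Since $\|\cdot\|_{(d)}$ is submultiplicative, (5) shows that
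$$w(u)=(2\pi)^{-d/2}\,\tau_{k+1}\cdots\tau_p\,\frac{\|v_{1:j}\|^2}{\ell}\,e^{-\|v\|^2/2}\tag{7}$$
is a test weight. Its integral over $\mathcal E$ is $1$.

**Step 3: the mixture.** Write $\frac\beta2z^{\beta/2-1}=\int e^{-sz}\,\eta(ds)$ for $z>0$. Here $\eta$ is the point mass at $0$ if $\beta=2$, and a positive multiple of $s^{-\beta/2}ds$ on $(0,\infty)$ otherwise. Since $Q_0=0$,
$$Q(u)^{\beta/2}g(u)=\int_0^{\lambda_{k+1}}\!\!\int\partial_tQ_t(u)\,e^{-sQ_t(u)}g(u)\,\eta(ds)\,dt.$$
Fix $s$ and $0<t<\lambda_{k+1}$. Set
$$j=\#\{i:\lambda_i>t\}>k,\qquad\tau_i^2=\frac1{2\lambda_i}+2s\min(1,t/\lambda_i).$$
The $\tau_i$ are nondecreasing, and $e^{-sQ_t}g=e^{-\|v\|^2/2}$. For $i\le j$ we have $\tau_i^2=(\frac12+2st)/\lambda_i$. Hence $\partial_tQ_t=\sum_{i\le j}u_i^2/\lambda_i$ is a constant multiple of $\|v_{1:j}\|^2$.

Each integrand is thus a positive multiple of a weight (7). Integrating over $\mathcal E$ shows that the multiples have total mass $C_*/\|P\|_2^2$. ∎

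For a test weight $w$, write $\bar w(m,u)=w(u)P(m)^2/\|P\|_2^2$. Lemma 7 and (3) give
$$h\ \ge\ \bar h:=Q(u)^{\beta/2}g(u)P(m)^2=C_*\int\bar w\,d\mu(w).\tag{8}$$

#### A.2.4 Odd degree

Fix a test weight and its test map. Draw $m$ with density $P^2/\|P\|_2^2$, independently of $(r,O)$. Let $\Theta$ be the open set of parameters $\theta=(m,r,O)$ for which $OS^k$ misses $\mathcal N$. It has probability one. Put $H_\theta=\{m\}\times H$.

We will use the following consequence of rotation invariance.

$(*)$ Restrict $\theta$ to a compact set $\mathcal K\subset\Theta$, and let $\zeta$ be uniform on $S^k_+$ or on its boundary. Then $(m,F^{-1}(rO\zeta))$ has a bounded sub-probability density with compact support in $\Omega$.

Define
$$\alpha=\varphi_\varepsilon(G)\,dG_1\wedge\dots\wedge dG_k,\qquad I(\theta)=\int_{H_\theta}\alpha.\tag{9}$$
By $(*)$ and Rademacher's theorem, $I$ is defined almost everywhere.

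**Lemma 8.** *Suppose $q_e\le\kappa$ and $\varepsilon\le1$. Then $I(\theta)$ is an odd integer for all $\theta\in\mathcal K$ outside a set of probability at most $c\kappa\varepsilon$. The constant does not depend on $e$, $\kappa$ or $\varepsilon$.*

*Proof.* If $\|G\|>\varepsilon$ on $\partial H_\theta$, then $I(\theta)$ is the Brouwer degree of $G|_{H_\theta}$ at $0$. Borsuk's theorem says that a continuous map from a $k$-disc to $\mathbb R^k$ has odd degree at $0$ if it is odd and nonzero on the boundary. It applies here because $G$ is odd in $u$ and $F$ is odd.

Otherwise, the Lipschitz bound gives $\|G\|\le2\varepsilon$ for a fraction at least $c\varepsilon^{k-1}$ of the boundary points $\zeta$. We have $\Pr(\|e(X)-e(X')\|\le2\varepsilon)\le c\kappa\varepsilon^k$, and $P$ is bounded below on compact sets. By $(*)$, the expected fraction on $\{\theta\in\mathcal K\}$ is therefore at most $c\kappa\varepsilon^k$. Markov's inequality finishes the proof. ∎

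#### A.2.5 Proof of Theorem 1

**The inequality.** Let $\sigma(x)$ be the $k$-th singular value of $De(x)$, and put $a(x)=(1+\sigma(x))/2\le1$. The matrix $D_uG=\frac12(De(x)+De(x'))$ has norm at most $1$, and its $k$-th singular value is at most $a(x)$. Hence $|\alpha^u|\le a(x)\varphi_\varepsilon(G)$.

Choose a compactly supported continuous $\chi$, with $0\le\chi\le1$, that equals $1$ on every $H_\theta$ with $\theta\in\mathcal K$. Lemmas 8 and 6 give
$$\Pr(\mathcal K)-c\kappa(e)\varepsilon\le\mathbb E\big[\mathbf 1_{\mathcal K}|I|\big]\le\int\chi\,\bar w\,a(x)\,\varphi_\varepsilon(G)\,dm\,du.$$
Let $\varepsilon\to0$ using Lemma 5, and then let $\mathcal K$ exhaust $\Theta$. We obtain $\int a\bar w\,d\nu_e\ge1$. Integrating against $\mu$ and using (8) yields
$$W(e)\ge\mathbb E\big[Z(X)\,a(Y)\,\|Y-Y'\|^\beta\big]\ge C_*.\tag{10}$$

**Equality forces linearity.** Let $e$ be $C^1$ with $W(e)=C_*$. The open set $\mathcal O=\{\sigma>0\}$ is nonempty, since otherwise $a\equiv\frac12$ and (10) would give $W(e)\ge2C_*$.

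Near each point of $\mathcal O$, the components of $e$ extend to a coordinate system. By Fubini's theorem, almost every conditional law has no atom in $\mathcal O$. Thus $Y'\ne Y$ almost surely on $\{Y\in\mathcal O\}$. This argument also shows that $R>0$ for any $C^1$ encoder that has full rank somewhere.

Since $Z(X)>0$ almost surely, equality in (10) forces $\sigma=1$ almost everywhere on $\mathcal O$. By continuity and connectedness, $\sigma\equiv1$ on $\mathbb R^p$. Therefore $De\,De^\top\equiv I$.

Let $f$ be a component of $e$, so that $\|\nabla f\|\equiv1$. By Peano's theorem, $\nabla f$ has a complete integral curve through $0$. Along it the $1$-Lipschitz function $f$ increases at unit speed, so the curve is a line $t\mapsto tv$ with $\|v\|=1$. For every $x$ and $t>0$,
$$t-\|x-tv\|\le f(x)-f(0)\le\|x+tv\|-t.$$
Letting $t\to\infty$ gives $f(x)-f(0)=\langle x,v\rangle$. Hence $e(x)=Bx+b$ with $BB^\top=I$.

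**Equality for linear encoders.** By (3) and the remark after Lemma 5,
$$W(e)\ge\|P\|_2^2\int_{\ker B}\|u\|^\beta g(u)\,du=\|P\|_2^2\Big(\frac{\det(4\pi\Sigma)}{\det(4\pi B\Sigma B^\top)}\Big)^{1/2}\,\mathbb E\|N_B\|^\beta.\tag{11}$$
Here $N_B$ is the centered Gaussian on $\ker B$ whose precision is the compression of $(2\Sigma)^{-1}$.

By Cauchy interlacing, the covariance eigenvalues of $N_B$ are at least $2\lambda_{k+1},\dots,2\lambda_p$. Likewise, the eigenvalues of $B\Sigma B^\top$ are at most $\lambda_1,\dots,\lambda_k$. So $W(e)=C_*$ requires the latter to equal $\lambda_1,\dots,\lambda_k$. The rows of $B$ then span a top-$k$ eigenspace, and we can choose the eigenbasis so that $\ker B=\mathcal E$.

Equality in (11) further requires equality in (3) for all $u\in\mathcal E$. Thus $U$ is affine along every line parallel to $\mathcal E$. A finite convex function has the same slope on parallel lines along which it is affine. It follows that $U(x)=U_1(x_{1:k})+\langle b',x_{k+1:p}\rangle$, which says that $P$ splits.

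Conversely, if $P$ splits, then (3) is an equality for $u\in\mathcal E$, and $W(e_0)=C_*$. ∎

#### A.2.6 Proof of Corollary 2

Minimality is Theorem 1. Let $q$ be the density of $X_{1:k}$, and let $\bar y=\mathbb EX_{k+1:p}$. The decoder $z\mapsto(z,\bar y)$ gives
$$R(e_0+\varepsilon\eta)\le R(e_0)+2\varepsilon^2\,\mathbb E\|\eta(X)\|^2$$
for both signs of $\varepsilon$. So the derivative at $0$ vanishes whenever it exists.

On a level set of $e_0$ we have $y-c(X)\in\mathcal E$, so the left side of (2) is zero. The right side is $\nabla\log q(y_{1:k})$. This is nonzero on an open set, since a probability density on $\mathbb R^k$ is not constant. ∎

### A.3 Proofs of Section 3

#### A.3.1 Two lemmas on Jacobians

**Lemma 9.** *If $A,A'$ are $k\times k$ matrices of operator norm at most $1$, then*
$$\Big|\det\frac{A+A'}2\Big|\le\frac{1+\det A\det A'}2.$$

*Proof.* Write $A=O_1\operatorname{diag}(s_1,\dots,s_k)O_2$ with $O_1,O_2$ orthogonal. Both $\det(A+A')$ and $\det A$ are affine in each $s_i\in[-1,1]$. So the right side minus the left is concave in each $s_i$, and it suffices to take $s_i=\pm1$. The same applies to $A'$. We may therefore assume that both matrices are orthogonal.

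If their determinants agree, the right side is $1$ and the bound is clear. Otherwise $A^\top A'$ is orthogonal with determinant $-1$. It then has eigenvalue $-1$, so $A+A'$ is singular. ∎

For a map $f$ into $\mathbb R^k$, abbreviate $df=df_1\wedge\dots\wedge df_k$.

**Lemma 10.** *Let $f:\mathbb R^N\to\mathbb R^k$ be $3$-Lipschitz, and let $\omega$ be a smooth $(N-k)$-form with compact support $K$. Suppose that the image under $f$ of Lebesgue measure on $K$ has density at most $\kappa$. Then the image of the signed measure $df\wedge\omega$ has a density $T$ with*
$$\|T\|_1\le c,\qquad\operatorname{Lip}(T)\le c\kappa,\qquad\|T\|_\infty\le c\kappa^{k/(k+1)},$$
*where $c$ depends only on $\omega$.*

*Proof.* The first bound is immediate. For $\psi\in C_c^\infty(\mathbb R^k)$, the chain rule and Stokes' theorem give
$$\int T\,\partial_i\psi=\int(\partial_i\psi)(f)\,df\wedge\omega=\pm\int\psi(f)\bigwedge_{j\ne i}df_j\wedge d\omega.$$
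For Lipschitz $f$, this follows by mollification. The right side is at most $c\kappa\|\psi\|_1$ in absolute value, which proves the second bound.

If $|T(z)|=M$, then $|T|\ge M/2$ on a ball of radius $M/(2c\kappa)$. The first bound now gives $M^{k+1}\le c\kappa^k$. ∎

#### A.3.2 The lower bound in Theorem 3

We identify a $k$-form $\alpha$ with measure coefficients on $\Omega$ with the current $\omega\mapsto\int\alpha\wedge\omega$, of dimension $2p-k$. An *integral cycle* is a locally integer rectifiable current without boundary. Its orientation is simple almost everywhere. We use three standard facts.

- **Slicing** [19, §4.3]. For Lipschitz $G$, almost every level set $G^{-1}(z)$ carries an integral cycle $\Gamma_z$. For bounded Borel $\psi\ge0$, we have $\int\psi(z)\Gamma_z\,dz=\psi(G)\,dG$. The same identity holds for the mass measures.
- **Closure** [20, Theorem 27.3]. A weak limit of integral cycles with locally uniformly bounded masses is an integral cycle.
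- **Constancy** [19, 4.1.31]. An integral cycle carried by an oriented submanifold of the same dimension has constant multiplicity on each component.

**Proposition 11.** *Let $\operatorname{Lip}(e_n)=1$ and $q_{e_n}\le\kappa_n\to\infty$, and suppose that $\kappa_nR(e_n)$ is bounded. Along a subsequence, $\nu_{e_n}$ converges vaguely on $\Omega$ to a measure $\nu$. There is a bounded field $\xi$ of $k$-covectors such that:*

1. *$\xi\nu$ is an integral cycle, and its mass measure is invariant under $u\mapsto-u$;*
2. *$|\xi^u|\le\frac12$, $\nu$-almost everywhere;*
3. *$\int|\xi^u|\,\bar w\,d\nu\ge1$ for every test weight $w$.*

*Proof.* By (1), $\int h\,d\nu_{e_n}$ is bounded. Since $h$ is positive and continuous on $\Omega$, a vaguely convergent subsequence exists. By Lemma 5, we can choose $\varepsilon_n$ with $\kappa_n\varepsilon_n\to0$ such that $\nu_n=\varphi_{\varepsilon_n}(G_n)\,dm\,du$ has the same limit $\nu$.

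Define $\alpha_n$ by (9). These forms are closed, being pullbacks of top-degree forms, and $|\alpha_n|\,dm\,du\le c\,\nu_n$. Along a further subsequence, $\alpha_n\to\xi\nu$ vaguely for some bounded $\xi$.

**Proof of 1.** The measures $\nu_n$ are locally uniformly bounded on $\Omega$. So some positive continuous function on $\Omega$ has uniformly bounded integrals against them. Apply slicing and Markov's inequality to this function. We obtain points $z_n$ with $\|z_n\|\le\varepsilon_n$ whose slices $\Gamma_{n,z_n}$ are integral cycles with locally uniformly bounded masses.

For a test form $\omega$, the function $z\mapsto\Gamma_{n,z}(\omega)$ agrees almost everywhere with the density $T$ of Lemma 10, applied to $G_n$. That lemma applies with the bound $c\kappa_n$, because $P$ is bounded below on compact sets. We may choose $z_n$ so that the agreement holds for a countable dense family of forms. For each of them,
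$$\Big|\Gamma_{n,z_n}(\omega)-\int\alpha_n\wedge\omega\Big|=\Big|T(z_n)-\int\varphi_{\varepsilon_n}T\Big|\le c\kappa_n\varepsilon_n\to0.$$
Hence $\Gamma_{n,z_n}\to\xi\nu$, which is an integral cycle by the closure theorem. In particular $\xi$ is simple $\nu$-almost everywhere. The reflection $u\mapsto-u$ sends $\alpha_n$ to $(-1)^k\alpha_n$, which gives the invariance.

**Proof of 2.** Fix a $p\times k$ matrix $M$ with orthonormal columns, and put $j_n(x)=\det(De_n(x)M)$. For $0\le\phi\in C_c(\Omega)$, Lemma 9 gives
$$\Big|\int\phi\,\alpha_n^u(M)\,dm\,du\Big|\le\frac12\int\phi\,d\nu_n+\frac12\int\phi\,j_n(x)j_n(x')\,d\nu_n.\tag{12}$$
We show that the last integral tends to zero.

A fine partition of unity approximates $\phi$ uniformly, within a fixed compact subset of $\Omega$, by sums of products $f(x)f'(x')$. Here $f,f'$ are smooth, with disjoint compact supports $K,K'$. It suffices to treat one such product.

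Let $T,T'$ be the densities of the images under $e_n$ of $fj_n\,dx$ and $f'j_n\,dx$. Lemma 10 applies to both. The integral in question is
$$\int T\,(\varphi_{\varepsilon_n}*T')=\int TT'+O(\kappa_n\varepsilon_n).$$
In the notation of Lemma 5, $|T|\le c\,q_{\mathbf 1_K}$ and $|T'|\le c\,q_{\mathbf 1_{K'}}$.

Every point is at distance at least $\operatorname{dist}(K,K')/2$ from one of the two sets. So a law that gives each set mass at least $t$ has $\mathbb E\|Y-Y'\|^\beta\ge ct$. Applying this to the conditional laws gives $\int\min(q_{\mathbf 1_K},q_{\mathbf 1_{K'}})\le cR(e_n)$. Therefore
$$\int|TT'|\le\max(\|T\|_\infty,\|T'\|_\infty)\int\min(|T|,|T'|)\le c\,\kappa_n^{k/(k+1)}R(e_n)\to0.$$

Passing to the limit in (12) gives $|\xi^u(M)|\le\frac12$ almost everywhere. Take a countable dense set of frames $M$. Since $\xi^u$ is simple, we conclude that $|\xi^u|\le\frac12$.

**Proof of 3.** Fix a test weight, and put $I_n(\theta)=\int_{H_\theta}\alpha_n$. By $(*)$, the functions $I_n$ are bounded in $L^1_{\rm loc}(\Theta)$.

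For a smooth closed form $\alpha$, Stokes' theorem expresses each derivative of $\theta\mapsto\int_{H_\theta}\alpha$ as an integral over $\partial H_\theta$. On compact sets of parameters, it is bounded by $c\int_{\partial H_\theta}|\alpha|$. Apply this to mollifications of $\alpha_n$, integrate in $\theta$, and use $(*)$. This shows that the $I_n$ have locally uniformly bounded total variation.

A subsequence therefore converges in $L^1_{\rm loc}(\Theta)$ to a function $I_\infty$. Lemma 8 and $\kappa_n\varepsilon_n\to0$ give $|I_\infty|\ge1$ almost everywhere.

Let $\psi\in C_c(\Theta)$ with $|\psi|\le1$. Condition on the point $(m,rO\zeta)$, as in Lemma 6. By rotation invariance, the conditional law of $(O,\zeta)$ depends continuously on this point. We obtain a continuous, compactly supported field $\tau_\psi$ of $k$-vectors in the $u$-directions on $\Omega$, such that
$$\mathbb E\Big[\psi(\theta)\int_{H_\theta}\alpha\Big]=\int\langle\alpha^u,\tau_\psi\rangle\,dm\,du$$
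for every bounded form $\alpha$.

Apply Lemma 6 to a constant simple covector $\xi_0$ times a shrinking bump function. It gives $|\langle\xi_0,\tau_\psi\rangle|\le|\xi_0|\,\bar w$ at every point. Consequently
$$\mathbb E[\psi I_\infty]=\lim_n\int\langle\alpha_n^u,\tau_\psi\rangle\,dm\,du=\int\langle\xi^u,\tau_\psi\rangle\,d\nu\le\int|\xi^u|\,\bar w\,d\nu.$$
The supremum of the left side over $\psi$ is $\mathbb E|I_\infty|\ge1$. ∎

Parts 2 and 3 give $\int\bar w\,d\nu\ge2$ for every test weight. By (8), lower semicontinuity and (1),
$$2C_*\le\int\bar h\,d\nu\le\int h\,d\nu\le\liminf_nW(e_n)\le\liminf_n\kappa_nR(e_n).\tag{13}$$
If $\liminf_\kappa\kappa R^*(\kappa)$ is finite, apply this to a sequence of encoders for which $\kappa_nR(e_n)$ converges to it. This proves the lower bound. ∎

#### A.3.3 The upper bound in Theorem 3

Let $P$ split. Write $x=(v,t,y)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^d$. The density $q(v,t)$ of the first $k$ coordinates is positive, bounded and locally Lipschitz. Let $\gamma$ be the Gaussian law of $y$, and let $R_0=R(e_0)$. Then $C_*=R_0\int q^2$.

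**Step 1: a label for $y$.** Fix $\eta>0$. We construct a smooth $\Lambda(s,y)\ge0$ that is $1$-periodic in $s$, is bounded with bounded derivatives, and satisfies
$$\int_0^1\Lambda(s,y)\,ds=1,\qquad\int\Lambda(s,y)\,d\gamma(y)=1,\tag{14}$$
$$\int_0^1\!\!\iint\|y-y'\|^\beta\,\Lambda(s,y)\Lambda(s,y')\,d\gamma(y)\,d\gamma(y')\,ds<\eta.\tag{15}$$

Take a finite smooth partition of unity $\chi_0,\dots,\chi_N$ on $\mathbb R^d$. Let $\chi_0$ vanish on a large ball, and let the other functions have supports of small diameter. With $p_i=\int\chi_i\,d\gamma>0$, we can arrange that
$$\sum_ip_i^{-1}\iint\|y-y'\|^\beta\chi_i(y)\chi_i(y')\,d\gamma\,d\gamma<\eta.$$
Cut the circle $\mathbb R/\mathbb Z$ into arcs $J_i$ of lengths $p_i$. The function $\sum_ip_i^{-1}\mathbf 1_{J_i}(s)\chi_i(y)$ satisfies (14) and (15). So does a sufficiently fine mollification in $s$, which we take as $\Lambda$.

Put $\Psi(s,y)=\int_0^s(\Lambda(s',y)-1)\,ds'$. By (14), $\Psi$ is periodic in $s$ and has mean zero under $\gamma$.

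**Step 2: the encoder.** Choose a smooth $\bar q\ge q$ that is constant outside a compact set. Since $q$ is bounded and continuous, $\int\bar qq$ can be made arbitrarily close to $\int q^2$. Let $A>\sup\bar q$, let $0\le\chi\le1$ be a smooth compactly supported cutoff on $\mathbb R^k$, and put $b=\chi\,(1-\bar q/A)$. Then $1-b\ge\bar q/A$.

For small $\delta>0$, define $z=z(v,t,y)$ implicitly by
$$t=z+\delta\,b(v,z)\,\Psi(z/\delta,y).$$
Below, $O(\delta)$ is uniform in the variables, with all the other choices fixed. We have
$$\frac{\partial t}{\partial z}=1-b+b\,\Lambda(z/\delta,y)+\delta\,\Psi\,\partial_zb\ \ge\ \frac{\bar q(v,z)}A-O(\delta).\tag{16}$$
Since $\inf\bar q>0$, the function $z$ is well defined and smooth for small $\delta$. Also $\nabla_vz$ and $\nabla_yz$ are $O(\delta)$. Define
$$e(v,t,y)=\Big(v,\ \frac1A\int_0^{z}\bar q(v,z')\,dz'\Big).$$

**Step 3: its capacity.** By (16), $0<\partial_te_k\le1+O(\delta)$. Moreover $\nabla_ye_k=O(\delta)$ and $\|\nabla_ve_k\|\le c/A+O(\delta)$, where $c$ depends only on $\bar q$. So $e$ has full rank everywhere, and $\operatorname{Lip}(e)\le1+c/A+O(\delta)$.

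With respect to $dv\,dz\,d\gamma(y)$, the triple $(v,z,y)$ has density
$$q(v,t)\,\frac{\partial t}{\partial z}=(1+O(\delta))\,q(v,z)\,\frac{\partial t}{\partial z}.$$
Here we used that $t=z$ outside the compact support of $b$. By (14) and (16), $\int(\partial t/\partial z)\,d\gamma=1$. Thus $(v,z)$ has density $(1+O(\delta))q$.

The map from $(v,z)$ to the code is injective, with Jacobian determinant $\bar q/A$. Hence $q_e\le A(1+O(\delta))$. For large $A$ and small $\delta$, it follows that $\kappa(e)\le A+c'$, where $c'$ depends only on $\bar q$ and $k$.

**Step 4: its loss.** The code determines $(v,z)$. Given the code, $t$ varies by $O(\delta)$, and $y$ has density $1-b+b\Lambda(z/\delta,y)+O(\delta)$ with respect to $\gamma$.

Expand the product of two such densities. As $\delta\to0$, a bounded periodic function of $z/\delta$ may be replaced by its mean. By (14) and (15),
$$\limsup_{\delta\to0}R(e)\le R_0\int\big[(1-b)^2+2b(1-b)\big]q+\eta\le2R_0\int(1-b)\,q+\eta.$$
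Letting $\eta\to0$ and $\chi\uparrow1$ gives
$$R^*(A+c')\le\frac{2R_0}A\int\bar qq.$$
Finally let $A\to\infty$, and then let $\int\bar qq\to\int q^2$. We obtain $\limsup_\kappa\kappa R^*(\kappa)\le2C_*$. ∎

#### A.3.4 Proof of Theorem 4

Rescale the encoders to have Lipschitz constant $1$, and apply Proposition 11 to an arbitrary subsequence. Every inequality in (13) is now an equality, so $\nu$ is carried by $\{h=\bar h\}$.

Let $u\notin\mathcal E$. If $\lambda_k>\lambda_{k+1}$, then $Q(u)<\|u\|^2$. If $U$ is strictly convex in $x_{1:k}$, then (3) is strict. In either case $h>\bar h$. Hence $\nu$ is carried by $\mathbb R^p\times(\mathcal E\setminus\{0\})$.

By the constancy theorem, $\xi\nu$ has constant integer multiplicity on each component of this set. There are two components only if $d=1$, and then part 1 of Proposition 11 shows that the multiplicities have the same absolute value. Therefore $|\xi^u|\nu=N\nu_{e_0}$ for an integer $N\ge0$.

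Part 3 gives $N\ge1$, and part 2 then gives $\nu\ge2\nu_{e_0}$. Since $\int h\,d\nu=2C_*=2\int h\,d\nu_{e_0}$, we conclude that $\nu=2\nu_{e_0}$. The subsequence was arbitrary, so $h\nu_{e_n}\to2h\nu_{e_0}$ vaguely on $\Omega$.

The measure $f\mapsto\kappa_n\mathbb E_{e_n}[f(Y,Y')\|Y-Y'\|^\beta]$ dominates $h\nu_{e_n}$, because $Z\le\kappa_n$. Its total mass tends to $2C_*$, which is the mass of the vague limit. So no mass escapes, and the difference between the two measures has mass tending to zero. Both therefore converge to $2h\nu_{e_0}$ against all bounded continuous functions. ∎
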